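# Confidence-Free Heavy-tailed Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex optimization from stochastic gradients that have only a finite $p$-th moment, $p\in(1,2]$. Existing methods reach the optimal dependence on the failure probability $\delta$ by tuning themselves to one value of $\delta$. We show that this tuning is unnecessary. We give algorithms that never see $\delta$ and have sub-Gaussian-type error at all confidence levels at once, for online convex optimization and for strongly convex minimization. For smooth objectives with noise covariance $\Sigma$, one run of $O(n)$ queries has error $O\big(LR^2/n^2+R\sqrt{(\mathrm{Tr}\,\Sigma+\|\Sigma\|\ln(1/\delta))/n}\big)$, simultaneously for all $\delta\ge\exp(-n^{2/7})$. The technical contribution is an online clipping rule, driven by a determinant barrier, under which any finite-variance vector sequence obeys a Gaussian deviation inequality. We also prove that no general reduction gives such results: with noisy function values in place of gradients, not knowing $\delta$ costs an unbounded factor.

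## 1 Introduction

Stochastic convex optimization is the problem of minimizing a convex function from noisy gradients. It underlies regression, classification and online prediction. When the noise is heavy-tailed, a bound on the expected error says little about a single run, and one asks for a bound that holds with probability $1-\delta$.

Such bounds are usually obtained by clipping the gradients [Nazin et al., 2019, Gorbunov et al., 2020, Sadiev et al., 2023, Nguyen et al., 2023]. The clipping level is a function of $\delta$, and in the accelerated methods the deterministic term also carries a power of $\ln(1/\delta)$. Das et al. [2024] reduce the coefficient of $\ln(1/\delta)$ from $\mathrm{Tr}\,\Sigma$ to $\sqrt{\mathrm{Tr}\,\Sigma\,\|\Sigma\|}$, again with a $\delta$-dependent level. Zhang et al. [2026] determine the minimax noise terms for nonsmooth objectives at a prescribed $\delta$. Nazin et al. [2019] point out the inconvenience of tuning to $\delta$ and analyze a level that is independent of it. Their bound then degrades from $\sqrt{\ln(1/\delta)/T}$ to $\ln(1/\delta)/\sqrt T$. To our knowledge, it has remained open whether any loss is necessary.

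Neighbouring problems suggest opposite answers. In mean estimation with known variance there is no loss, because estimators for every $\delta$ can be computed from one sample and then combined [Devroye et al., 2016]. In adversarial bandits, a learner that does not know $\delta$ provably loses the square root [Gerchinovitz and Lattimore, 2016]. An optimizer chooses its own data, as a bandit learner does, so runs tuned to different $\delta$ cannot simply share their samples.

In applications, the confidence level is often chosen after training, or is dictated by a union bound over an unknown number of later runs. We therefore seek a method that *(i)* does not take $\delta$ as input, *(ii)* needs only a $p$-th moment, *(iii)* has the optimal dependence on $\delta$, *(iv)* pays for dimension and confidence additively, and *(v)* retains acceleration.

### 1.1 Main Contributions

We give the first method, to our knowledge, with all five properties (Theorem 4.4). Its guarantee holds for every $\delta\ge\exp(-n^{2/7})$. For online learning and strongly convex minimization we obtain *(i)–(iv)* for every $\delta\in(0,1)$ (Theorems 4.2 and 4.3). All three results rest on a confidence-free deviation inequality for adaptively clipped vectors (Theorem 3.1).

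With function-value feedback the answer changes. We show that the tuned rate cannot be attained at all levels at once, even in one dimension with Gaussian noise (Theorem 5.1).

## 2 Problem Setup

At time $t$ the algorithm chooses $x_t\in\mathbb R^d$ and receives a random vector $g_t$. We write $\mathbb E_t$ for expectation given everything that precedes this draw. The mean $\nabla_t:=\mathbb E_tg_t$ is a subgradient at $x_t$ of a convex function $f_t$. In online learning $f_t$ may depend on the past, and in optimization $f_t=f$. Independence is not assumed.

Fix $p\in(1,2]$ and $0<s\le\sigma$, and put
$$q:=1-1/p,\qquad r:=\sigma^2/s^2,\qquad \ell_\delta:=\ln(2/\delta).$$
The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, which do not depend on $p$.

### 2.1 Assumptions

**Definition 2.1.** An adapted sequence $(X_t)$ has *$(s,\sigma)$-moments* if $\mathbb E_t\|X_t\|^p\le\sigma^p$ and $\mathbb E_t|\langle v,X_t\rangle|^p\le s^p$ for all $t$ and all unit vectors $v$.

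In words, $s$ is the scale in one direction and $r$ is the effective dimension. For centered noise with covariance $\Sigma$ and $p=2$, one can take $s^2=\|\Sigma\|$ and $\sigma^2=\mathrm{Tr}\,\Sigma$. Each optimization result uses one of the following two assumptions, with $p,s,\sigma$ known to the algorithm.

**Assumption 2.2.** The gradients $g_t$ have $(s,\sigma)$-moments.

**Assumption 2.3.** The errors $g_t-\nabla_t$ have $(s,\sigma)$-moments.

If $\|\nabla_t\|\le G$, the second assumption implies the first with parameters $(s+G,\sigma+G)$.

### 2.2 Performance Measures

The error of an optimizer with output $\hat x$ is $f(\hat x)-\min f$. The error of an online learner on a domain $\mathcal X$ is its regret, $\sup_{x\in\mathcal X}\sum_{t\le T}(f_t(x_t)-f_t(x))$.

**Definition 2.4.** A bound $\varepsilon(\cdot)$ is attained *confidence-free* on $I\subseteq(0,1)$ if one algorithm satisfies $\mathbb P[\text{error}>\varepsilon(\delta)]\le\delta$ for every admissible instance and every $\delta\in I$.

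In words, the algorithm is fixed before $\delta$ is, so the bound describes the tail of its error and not just one quantile. Our question is the following.

*Can the rates of algorithms tuned to $\delta$ be attained confidence-free, up to a constant factor?*

## 3 Online Confidence-Free Clipping

Our main tool receives vectors $X_1,\dots,X_T$ and immediately returns shrunken copies $Y_t=\kappa_tX_t$. It keeps a matrix $V_t\prec I$, which records how much has been let through in each direction, and a scalar $b_t<1$, which records the total. Both decay slowly. Clipping becomes stricter as either approaches its barrier.

**Algorithm 1: Barrier clipping.** Input: $T,p,s,\sigma$. Set $V_0=0$ and $b_0=0$. For $t=1,\dots,T$:

1. Put $W_t=(I-V_{t-1})^{-1}-I$ and $P_t=r+\mathrm{Tr}\,W_t+(1-b_{t-1})^{-1}$. With $0/0=0$, define
$$N_t(x)=\Big(\frac{\|x\|}{\sigma}\Big)^p+\Big(\frac{x^\top W_tx}{s^2\,\mathrm{Tr}\,W_t}\Big)^{p/2}.$$
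2. Receive $X_t$. Let $\kappa_t$ be the largest $\kappa\in[0,1]$ with $N_t(\kappa X_t)\le12T/P_t$. Return $Y_t=\kappa_tX_t$.
3. Put $\nu_t=N_t(Y_t)$ and update as follows, both increments being zero if $Y_t=0$:
$$V_t=\Big(1-\frac1T\Big)V_{t-1}+\frac{\nu_t^{1-2/p}\,Y_tY_t^\top}{24s^2T},\qquad b_t=\Big(1-\frac1T\Big)b_{t-1}+\frac{\nu_t}{24T}.$$

**Theorem 3.1.** *Let $(X_t)$ have $(s,\sigma)$-moments. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\max_{t\le T}\Big\|\sum_{i\le t}(Y_i-\mathbb E_iX_i)\Big\|\le270\,s\,T^{1/p}(r+\ell_\delta)^q.\tag{1}$$
*Moreover, for every input sequence and every unit vector $v$,*
$$\sum_{t\le T}|\langle v,Y_t\rangle|^p\le66\,s^pT,\qquad\sum_{t\le T}\|Y_t\|^2\le\big(29\,s\,T^{1/p}r^q\big)^2.\tag{2}$$

The proof is in Appendix A. For $p=2$, the right side of (1) is $270\sqrt{T(\sigma^2+s^2\ell_\delta)}$, which is the order of the deviation of a sum of Gaussian vectors.

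**Remark 3.2.** For the mean of i.i.d. vectors, this rate is due to Lugosi and Mendelson [2019]. Diakonikolas et al. [2020] and Hopkins et al. [2020] obtain it by offline spectral reweighting. In Theorem 3.1 the conditional means may change adaptively at every step, and each weight is final when it is issued. An optimizer needs both properties.

**Remark 3.3.** Matrix barriers come from spectral sparsification [Batson et al., 2012], and the exponent $1-2/p$ is that of Lewis weights [Cohen and Peng, 2015]. The last step of the proof is the Gaussian change of measure of Catoni and Giulini [2018]. The new ingredient is the decay in Step 3, which turns the barrier into a supermartingale that pays for the clipping bias at every confidence level.

**Remark 3.4.** Knowledge of the scale cannot simply be dropped. With unknown variance, confidence-free sub-Gaussian bounds are already impossible for a scalar mean [Devroye et al., 2016].

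## 4 Optimization Algorithms

A gradient method must control the noise along the unknown comparator and along its own moving iterate. Inequality (1) handles the first. For the second, we append one coordinate to each gradient.

**Algorithm 2.** Input: a closed convex set $\mathcal X$, a point $x_1\in\mathcal X$, a step $\eta$ and a horizon $T$. Start Algorithm 1 with $(T,p,\sqrt2s,\sqrt2\sigma)$. For $t=1,\dots,T$:

1. Put $\rho_t=\max_{i\le t}\|x_i-x_1\|$ and $u_t=(x_t-x_1)/\rho_t$, with $u_t=0$ if $\rho_t=0$.
2. Feed $(g_t,\langle g_t,u_t\rangle)\in\mathbb R^{d+1}$ to Algorithm 1 and obtain $\kappa_t$.
3. Let $x_{t+1}$ be the projection of $x_t-\eta\kappa_tg_t$ onto $\mathcal X$.

The normalization by a running maximum follows Ivgi et al. [2023]. Put
$$B_0=42\,sT^{1/p}r^q,\qquad B_\delta=382\,sT^{1/p}(r+\ell_\delta)^q.$$

**Lemma 4.1.** *Under Assumption 2.2, for every $\delta\in(0,1)$, with probability at least $1-\delta$, for all $t\le T$ and $x\in\mathcal X$,*
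$$\sum_{i\le t}\langle\nabla_i,x_i-x\rangle+\frac{\|x_{t+1}-x\|^2}{2\eta}\le\frac{\|x_1-x\|^2}{2\eta}+\frac{\eta B_0^2}2+(2\rho_t+\|x_1-x\|)B_\delta .$$

This lemma and the next two theorems are proved in Appendix B.

### 4.1 Regret Guarantee

**Theorem 4.2.** *Let $\mathcal X$ have diameter at most $D$, and run Algorithm 2 with $\eta=D/B_0$. Under Assumption 2.2, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{Regret}\lesssim D\,s\,T^{1/p}(r+\ell_\delta)^q.$$

Thus finite-variance feedback suffices for regret with a sub-Gaussian tail. The loss that is unavoidable for bandits does not occur with gradient feedback.

### 4.2 Strongly Convex Guarantee

Suppose that $f$ is $\mu$-strongly convex on $\mathcal X$, with minimizer $x^*$. We use doubling epochs, as in Hazan and Kale [2014]. Epoch $j=0,1,\dots$ runs Algorithm 2 for $2^j$ steps with $\eta=16/(\mu2^j)$, starting from the average iterate of the previous epoch. Let $\hat x_T$ be the average iterate of the last epoch completed within $T$ queries.

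**Theorem 4.3.** *Under Assumption 2.2, for every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$f(\hat x_T)-f(x^*)\lesssim\frac{s^2}{\mu}\Big(\frac{r+\ell_\delta}{T}\Big)^{2q}.$$

This algorithm uses neither $T$ nor $\delta$. A union bound over epochs gives the same bound for all $T$ at once, with $\ell_\delta+\ln\ln(T+2)$ in place of $\ell_\delta$.

### 4.3 Accelerated Guarantee

We now bound only the noise, so the gradients may be arbitrarily large. Let $f$ be convex on $\mathbb R^d$ with a minimizer $x^*$, $\|x^*\|\le R$. Let $\nabla f(x)$ denote the mean of the oracle at $x$. Suppose that, for known $L,G\ge0$ and all $x,y$,
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2+G\|y-x\|.\tag{3}$$
This class, taken from Lan [2012], contains both smooth and Lipschitz functions.

We use the median of Nemirovski and Yudin [1983]. To compute $\mathrm{Med}_m(y)$, query $y$ a total of $2m-1$ times, and return the answer that is the center of the smallest ball containing $m$ of the answers.

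Each step of our method computes a *pilot* $\mathrm{Med}_5$. The pilot is biased, and Algorithm 1 supplies a correction. Occasionally the pilot is badly wrong. Large gradients are rare along the trajectory, so we can afford to check large pilots with many queries. A check may reveal that the previous step overlooked a large gradient. In that case we step back, as in noisy search [Feige et al., 1994].

For an integer $n\ge16$, set
$$K=n^{2/7},\qquad m=\lceil K\rceil+5,\qquad\Gamma=\frac{LR}{n^{3/2}}+G+\sigma+s\,n^{1/p-1/2}r^q,\qquad\eta=\frac R{\Gamma n^{3/2}},$$
$$a_t=\frac{\eta t}{16},\qquad A_t=\sum_{i\le t}a_i,\qquad\tau=\frac{72\,\Gamma\sqrt n}K,\qquad\tau_t=\frac{n\tau}t.$$

**Algorithm 3.** Start Algorithm 1 with $(2n,p,15s,15\sigma)$. Set $x_0=z_0=0$ and $t=1$, and mark step $0$ as audited. Repeat the following *round* until $t=n+1$, and then output $x_n$.

1. Put $y_t=(A_{t-1}x_{t-1}+a_tz_{t-1})/A_t$.
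2. Compute $c=\mathrm{Med}_5(y_t)$. Query $y_t$ once more to get $g$, and put $\Delta=g-c$. Feed $\frac tn\big(\Delta,\langle\Delta,z_{t-1}\rangle/R\big)$ to Algorithm 1 and obtain $\kappa$.
3. If $\|c\|\le\tau_t$ and $t<n$, set $c_t=c$ and mark step $t$ as unaudited. Otherwise raise an *alarm*:
   - If step $t-1$ is unaudited and $\|\mathrm{Med}_m(y_{t-1})\|>2\tau_{t-1}$, *retreat*: cancel step $t-1$, set $t\leftarrow t-1$ and end the round.
   - Otherwise compute $\bar c=\mathrm{Med}_m(y_t)$. Set $c_t=c$ if $\|c-\bar c\|\le\tau$, and $c_t=\bar c$ if not. Mark step $t$ as audited.
4. Set $x_t=y_t-\eta c_t$. Let $z_t$ be the projection of $z_{t-1}-a_t(c_t+\kappa\Delta)$ onto $\{\|z\|\le R\}$. Set $t\leftarrow t+1$.

The algorithm stops and outputs $0$ if it would exceed $2n$ rounds or $C_0n$ queries, where $C_0$ is an absolute constant.

**Theorem 4.4.** *Under Assumption 2.3 and condition (3), Algorithm 3 makes at most $C_0n$ queries. For every $\delta\in[\exp(-n^{2/7}),1)$, with probability at least $1-\delta$, its output $\hat x$ satisfies*
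$$f(\hat x)-f(x^*)\lesssim\frac{LR^2}{n^2}+\frac{(G+\sigma)R}{\sqrt n}+sR\Big(\frac{r+\ell_\delta}n\Big)^q.$$

The proof is in Appendix C.

**Remark 4.5.** The terms in $L$ and $G$ are those of the noiseless lower bounds [Nemirovski and Yudin, 1983], with no factor depending on $\delta$. The last term is the rate that Zhang et al. [2026] show to be minimax for nonsmooth problems at a prescribed $\delta$, when it dominates and $d\ge r$. It absorbs $\sigma R/\sqrt n$ whenever $p=2$ or $n\ge r$.

## 5 Function-Value Feedback

One might hope for a general reduction that makes any tuned optimizer confidence-free at constant cost. The next result rules this out. Let $\mathcal F$ consist of the $C^2$ functions on $\mathbb R$ with $\frac12\le f''\le\frac32$ and minimizer in $[-1,1]$. Each of $T\ge2$ adaptive queries returns $f(x)$ plus independent standard Gaussian noise.

**Theorem 5.1.**

*(a) For each $\delta\in[e^{-T},e^{-1}]$, some algorithm has error $O(\sqrt{\ln(1/\delta)/T})$ on $\mathcal F$ with probability at least $1-\delta$.*

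*(b) Let $4^J\le\sqrt T$. If $\Lambda\sqrt{\ln(1/\delta)/T}$ is attained confidence-free on $\{e^{-4^j}:1\le j\le J\}$, then $\Lambda\ge\sqrt J/1100$.*

The proof is in Appendix D. In words, covering all $\delta\ge\delta_{\min}$ costs a factor of order at least $\sqrt{\ln\ln(1/\delta_{\min})}$. Each confidence level needs its own queries, at its own distance from the minimizer.

## 6 Conclusions

With gradient feedback and a known moment bound, heavy-tailed convex optimization does not require the confidence level in advance. With function values, not knowing it has a provable cost.

Several questions remain. Theorem 4.4 covers only $\delta\ge\exp(-n^{2/7})$ and unconstrained problems, and we do not claim that this range is the largest possible. Algorithm 1 stores and inverts a $d\times d$ matrix, and its constants are not optimized. We have not treated accelerated linear rates under strong convexity.

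## Appendix A: Proof of Theorem 3.1

By scaling, assume $s=1$, so that $\sigma^2=r\ge1$. Write $\ell=\ell_\delta$.

### A.1 The barrier

Suppose that $0\preceq V_{t-1}\prec I$ and $0\le b_{t-1}<1$. By the definition of $N_t$,
$$\|Y_t\|^2\le r\nu_t^{2/p},\qquad Y_t^\top W_tY_t\le\nu_t^{2/p}\,\mathrm{Tr}\,W_t.\tag{4}$$
Write the matrix increment in Step 3 as $UU^\top$. Since $(I-V_{t-1})^{-1}=I+W_t$, (4) gives
$$U^\top(I-V_{t-1})^{-1}U\le\epsilon_1:=\frac{\nu_t(r+\mathrm{Tr}\,W_t)}{24T}.$$
Put $\epsilon_2=\nu_t/(24T(1-b_{t-1}))$. Step 2 ensures that $\epsilon_1+\epsilon_2=\nu_tP_t/(24T)\le\frac12$.

We have $I-V_t=M-UU^\top$, where
$$M=I-V_{t-1}+V_{t-1}/T=(I-V_{t-1})(I+W_t/T).$$
Since $M\succeq I-V_{t-1}$, we get $U^\top M^{-1}U\le\epsilon_1<1$. Hence $V_t\prec I$, and the rank-one determinant formula gives
$$\det(I-V_t)\ge\det(I-V_{t-1})\,(1+\mathrm{Tr}\,W_t/T)\,(1-\epsilon_1).$$
In the same way,
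$$1-b_t\ge(1-b_{t-1})\Big(1+\frac{b_{t-1}}{T(1-b_{t-1})}\Big)(1-\epsilon_2)>0.$$
By induction the algorithm is well defined.

Put $\Psi_t=[(1-b_t)\det(I-V_t)]^{-1}\ge1$ and $\omega_t=(P_t-r-1)/T\ge0$. Multiply the last two displays, and use $(1-\epsilon)^{-1}\le1+2\epsilon$ for $\epsilon=\epsilon_1+\epsilon_2$. This gives
$$\Psi_t\le\Psi_{t-1}\,\frac{1+\nu_tP_t/(12T)}{1+\omega_t}.\tag{5}$$

Next, $(1-1/T)^{T-1}\ge1/e$ and $24e<66$. So $V_T\prec I$ and $b_T<1$ imply
$$\sum_t\nu_t^{1-2/p}Y_tY_t^\top\preceq66\,T I,\qquad\sum_t\nu_t\le66\,T.$$
By Hölder's inequality, for a unit vector $v$,
$$\sum_t|\langle v,Y_t\rangle|^p\le\Big(\sum_t\nu_t^{1-2/p}\langle v,Y_t\rangle^2\Big)^{p/2}\Big(\sum_t\nu_t\Big)^{1-p/2}\le66\,T.$$
From (4) and $\nu_t\le12T/r$ we also get
$$\sum_t\|Y_t\|^p\le66\,Tr^{p/2},\qquad\sum_t\|Y_t\|^2\le66\,Tr\Big(\frac{12T}r\Big)^{2/p-1}\le792\,T^{2/p}r^{2q}.\tag{6}$$
This proves (2).

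### A.2 The bias

Let $\gamma$ be an independent standard Gaussian vector, and note that $\mathbb E|\gamma_1|^p\ge2/\pi$. Then
$$\mathbb E_t(X_t^\top W_tX_t)^{p/2}\le\frac\pi2\,\mathbb E_\gamma\mathbb E_t|\langle W_t^{1/2}\gamma,X_t\rangle|^p\le\frac\pi2\,\mathbb E_\gamma\|W_t^{1/2}\gamma\|^p\le\frac\pi2(\mathrm{Tr}\,W_t)^{p/2}.$$
Therefore $\mathbb E_t\nu_t\le\mathbb E_tN_t(X_t)\le3$.

Put $\alpha=(r+1)/(4T)$ and $\chi_t=\omega_t/(4+\omega_t)\in[0,1)$. Then $P_t/(4T)=\alpha+\omega_t/4$, and (5) gives
$$\frac{\mathbb E_t\Psi_t}{\Psi_{t-1}}\le e^\alpha\,\frac{1+\omega_t/4}{1+\omega_t}=\frac{e^\alpha}{1+3\chi_t}\le e^{\alpha-\chi_t}.$$
So $\Psi_t\exp(\sum_{i\le t}\chi_i-t\alpha)$ is a supermartingale starting at $1$. As $\Psi_T\ge1$, Markov's inequality gives $\sum_t\chi_t\le T\alpha+\ell$ with probability at least $1-\delta/2$.

Let $\pi_t$ be the conditional probability that $\kappa_t<1$. Markov's inequality for $N_t(X_t)$ gives
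$$\pi_t\le\min\{1,\alpha+\omega_t/4\}\le\alpha+2\chi_t.$$
On the event above, $\sum_t\pi_t\le3T\alpha+2\ell\le2(r+\ell)$. For every unit $v$, Hölder's inequality gives $\mathbb E_t|\langle v,X_t-Y_t\rangle|\le\pi_t^q$. Hence
$$\sum_t\|\mathbb E_t(X_t-Y_t)\|\le T^{1/p}\Big(\sum_t\pi_t\Big)^q\le2\,T^{1/p}(r+\ell)^q.\tag{7}$$

### A.3 The fluctuation

For real $y$ we have $e^{y-|y|^p}\le1+y+|y|^p$. For $|y|\le1$ this follows from $e^y\le1+y+y^2$. For $|y|>1$, the left side is at most $1$ and the right side is at least $1$.

Put $S_t=\sum_{i\le t}(Y_i-\mathbb E_iY_i)$. It follows that, for each $\theta\in\mathbb R^d$,
$$M_t(\theta)=\exp\Big(\langle\theta,S_t\rangle-\sum_{i\le t}\big(|\langle\theta,Y_i\rangle|^p+\mathbb E_i|\langle\theta,Y_i\rangle|^p\big)\Big)$$
is a supermartingale starting at $1$. Fix $\lambda>0$ and average $M_t(\theta)$ over $\theta\sim\mathcal N(0,\lambda^2I/r)$. By Ville's maximal inequality, with probability at least $1-\delta/2$ this average is at most $e^\ell$ for all $t$.

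For a unit $v$, the law $Q=\mathcal N(\lambda v,\lambda^2I/r)$ has relative entropy $r/2$ with respect to $\mathcal N(0,\lambda^2I/r)$. Changing measure and applying Jensen's inequality gives $\mathbb E_Q\ln M_t(\theta)\le\ell+r/2$, for all $t$ and $v$ at once. Also, for any vector $y$,
$$\mathbb E_Q|\langle\theta,y\rangle|^p\le\big(\mathbb E_Q\langle\theta,y\rangle^2\big)^{p/2}\le\lambda^p\big(|\langle v,y\rangle|^p+r^{-p/2}\|y\|^p\big).$$
Using (2), (6) and the moment assumption, we obtain
$$\lambda\|S_t\|\le134\,T\lambda^p+r/2+\ell.$$
The choice $\lambda^p=(r+\ell)/(134T)$, which appears only in the analysis, gives $\|S_t\|\le268\,T^{1/p}(r+\ell)^q$. Adding (7) proves (1). ∎

## Appendix B: Proofs for Algorithm 2

### B.1 Proof of Lemma 4.1

For a unit vector $(v,a)\in\mathbb R^{d+1}$ we have $\|v+au_t\|\le\sqrt2$. The vectors fed to Algorithm 1 therefore have $(\sqrt2s,\sqrt2\sigma)$-moments. Projection is nonexpansive, so (2) gives
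$$\sum_{i\le t}\langle\kappa_ig_i,x_i-x\rangle\le\frac{\|x_1-x\|^2-\|x_{t+1}-x\|^2}{2\eta}+\frac{\eta B_0^2}2.$$
Put $\xi_i=\nabla_i-\kappa_ig_i$. Then
$$\sum_{i\le t}\langle\xi_i,x_i-x\rangle=\Big\langle\sum_{i\le t}\xi_i,\;x_1-x\Big\rangle+\sum_{i\le t}\rho_i\langle\xi_i,u_i\rangle.$$
On the event (1), all partial sums of $\xi_i$ and of $\langle\xi_i,u_i\rangle$ have norm at most $B_\delta$. Since $\rho_i$ is nondecreasing, summation by parts bounds the last sum by $2\rho_tB_\delta$. Adding the two displays proves the lemma. ∎

### B.2 Proof of Theorem 4.2

By convexity and Lemma 4.1 with $t=T$, the regret is at most $DB_0+3DB_\delta$. ∎

### B.3 Proof of Theorem 4.3

Consider one epoch of length $H$, with $B_\delta$ defined for that horizon. Put $d_t=\|x_t-x^*\|$ and $\bar d=\max_{t\le H}d_t$, so that $\rho_t\le2\bar d$. On the event of Lemma 4.1, for $0\le t\le H$,
$$2\eta\sum_{i\le t}(f(x_i)-f(x^*))+d_{t+1}^2\le d_1^2+\eta^2B_\delta^2+10\eta\bar dB_\delta\le d_1^2+51\eta^2B_\delta^2+\frac{\bar d^2}2.$$
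Maximizing over $t$ gives $\bar d^2/2\le d_1^2+51\eta^2B_\delta^2$. Substitute this back, and use $d_1^2\le2(f(x_1)-f(x^*))/\mu$ and $\eta=16/(\mu H)$. The average iterate $\bar x$ then satisfies
$$f(\bar x)-f(x^*)\le\frac{f(x_1)-f(x^*)}8+\frac{816\,B_\delta^2}{\mu H^2}.$$

Let $J$ epochs be complete, so that $2^J\ge T/2$. Apply the last display to epoch $J-i$ with failure probability $2^{-i}\delta$, for $i=1,\dots,J$. Since $2q\le1$, its last term is
$$\lesssim(1+i)\,2^i\,\frac{s^2}\mu\Big(\frac{r+\ell_\delta}{2^J}\Big)^{2q}.$$
This term enters the final error with weight $8^{1-i}$, and the series converges. The initial error is at most $\|\nabla_1\|^2/(2\mu)\le s^2/(2\mu)$, and it enters with weight $8^{-J}$. ∎

## Appendix C: Proof of Theorem 4.4

We analyze Algorithm 3 with the limit of $2n$ rounds but without the query limit. We then show that neither limit is exceeded on the good event. Put $k=\ln(6/\delta)\in[1,K+2]$ and $\beta=4.5R/K$. The parameters satisfy
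$$\eta L\le1,\qquad8a_t^2\le\eta A_t\le16a_t^2,\qquad a_n=\frac R{16\Gamma\sqrt n},\qquad a_t\tau_t=\beta,\qquad k\beta\lesssim R.\tag{8}$$

### C.1 Probabilistic analysis

**The median.** For all $j\ge1$ and $w>0$, conditionally on the past,
$$\mathbb P\big[\|\mathrm{Med}_j(y)-\nabla f(y)\|>w\big]\le(12\sigma/w)^j.\tag{9}$$
To see this, suppose that $j$ answers lie within $w/3$ of $\nabla f(y)$. The selected ball then has radius at most $2w/3$ and contains one of them, so the error is at most $w$. Otherwise some $j$ answers all lie farther than $w/3$. By Markov's inequality and successive conditioning, this has probability at most $\binom{2j-1}j(3\sigma/w)^j$, which proves (9).

**Notation for one round.** Below, $\mathbb E$ is conditional on the start of the round. Let $t$ be the current step and put $\nabla=\nabla f(y_t)$. Call the round a *fault* if $\|c-\nabla\|>\tau/2$. Define
$$\zeta=(c-\nabla)\mathbf 1\{\text{no fault}\},\qquad h=a_t(z_{t-1}-x^*).$$
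The vector $h$ is determined at the start of the round, and $\|h\|\le2a_nR$.

Since $24\sigma/\tau\le n^{-3/14}/3$, (9) shows that a fault has probability at most $1/(243n)$. Integrating (9) gives $\mathbb E\|\zeta\|^2\lesssim\sigma^2$. The pilot is one of nine answers, so
$$\mathbb E|\langle v,c-\nabla\rangle|^p\le9s^p\ \text{ for unit }v,\qquad\mathbb E\|c-\nabla\|^p\le9\sigma^p.$$
Hence $\Delta$ has $(10s,10\sigma)$-moments, and the inputs to Algorithm 1 have $(15s,15\sigma)$-moments. After termination we pad all sequences with zeros up to length $2n$.

We use Freedman's inequality [1975] in the following form. If martingale differences are bounded by $b$ and their conditional variances sum to at most $\mathsf v$, then their sum is at most $\sqrt{2\mathsf vk}+bk$ with probability at least $1-e^{-k}$.

**The good event.** Put $\mathcal E=R^2+a_nRs\,n^{1/p}(r+k)^q$. With probability at least $1-\delta$, the following five statements hold. All sums are over all rounds.

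1. *Every call to $\mathrm{Med}_m$ has error at most $\tau/2$.* There are at most $4n$ calls. By (9), each fails with probability at most $3^{-K}/(243n)$. The total is at most $\delta/6$.

2. *The number $F$ of faults is at most $k+1$.* The unconditional mean of $e^F$ is at most $e$, so this fails with probability at most $\delta/6$.

3. *$\sum\|\zeta\|^2\lesssim n\sigma^2+\tau^2k$.* This is Freedman's inequality with $b=\tau^2$ and $\mathsf v\lesssim n\sigma^2\tau^2$. It fails with probability at most $\delta/6$.

4. *$-\sum\langle\zeta-\mathbb E\zeta,h\rangle\lesssim\mathcal E$.* For unit $v$ we have $\mathbb E\langle v,\zeta\rangle^2\le9s^p\tau^{2-p}$. Except with probability $\delta/6$, Freedman's inequality bounds the sum by a constant times $a_nR\big(\sqrt{ns^p\tau^{2-p}k}+\tau k\big)$. The square root equals $(sn^{1/p}k^q)^{p/2}(\tau k)^{1-p/2}$, which is at most $sn^{1/p}k^q+\tau k$. Finally, $a_n\tau k=\beta k\lesssim R$.

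5. *$|\sum\langle\kappa\Delta-\mathbb E\Delta,h\rangle|\lesssim\mathcal E$.* If $Z$ is the input to Algorithm 1, then $\langle\Delta,h\rangle=a_n\langle Z,(-x^*,R)\rangle$. Apply (1) with failure probability $\delta/3$.

We work on this event from now on. Since $\mathbb Eg=\nabla$, we have $\mathbb E(\zeta+\Delta)=-\mathbb E[(c-\nabla)\mathbf 1\{\text{fault}\}]$. By Hölder's inequality its norm is at most $9sn^{-q}$. Together with statements 4 and 5, this gives
$$-\sum_{\text{all rounds}}\langle\zeta+\kappa\Delta,h\rangle\lesssim\mathcal E.\tag{10}$$

### C.2 The surviving steps

A cancelled step $t$ had $\|c\|\le\tau_t$ and $\|\nabla\|>2\tau_t-\tau/2$, so its round was a fault. Thus there are at most $F\le K+3\le n/2$ retreats. Each retreat adds two rounds, so the algorithm finishes within $2n$ rounds.

Exactly $n$ rounds survive, and we index their quantities by $t$. At most $2F$ rounds do not survive. Each of these has $|\langle\zeta,h\rangle|\le R\beta$. By Hölder's inequality and (2), their terms $|\langle\kappa\Delta,h\rangle|$ sum to $O(F^qa_nRs\,n^{1/p})$. Removing them from (10) gives
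$$-\sum_{t=1}^n\langle\zeta_t+\kappa_t\Delta_t,h_t\rangle\lesssim\mathcal E.\tag{11}$$

Call a surviving step *missed* if it is unaudited and $\|\nabla_t\|>3\tau_t$. Step 3 of the algorithm and statement 1 give three facts.

- **(a)** A missed step is a fault, so it has $\zeta_t=0$. It also has $a_t\|c_t\|\le\beta$.
- **(b)** The step after a missed step is unaudited, since an alarm there would have caused a retreat. Step $n$ is audited, so it is not missed.
- **(c)** If $t$ is not a fault, then $c_t=\nabla_t+\zeta_t$. If $t$ is a fault but is not missed, then $\zeta_t=0$ and $a_t\|c_t-\nabla_t\|\le4\beta$.

### C.3 The energy inequality

Normalize $f(x^*)=0$. Let $t$ be a step that is not missed. Let $t'$ be the previous such step, or $0$ if there is none. Unrolling the updates gives
$$A_ty_t=A_{t'}x_{t'}+\sum_{t'<i\le t}a_iz_{i-1}-\eta\sum_{t'<i<t}A_ic_i.$$
Apply the subgradient inequality at $y_t$ to $x_{t'}$ and $x^*$, with weights $A_{t'}$ and $A_t-A_{t'}$:
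$$A_tf(y_t)-A_{t'}f(x_{t'})\le\langle\nabla_t,h_t\rangle+\sum_{t'<i<t}\langle\nabla_t,\;h_i-\eta A_ic_i\rangle.\tag{12}$$
The true gradients at the missed steps do not appear in (12). If the last sum is nonempty, then (b) gives $\|\nabla_t\|\le3\tau_t\le3\tau_i$. By (8) and (a), each of its terms is then at most $6R\beta+48\beta^2\lesssim R\beta$.

By (3) and $\eta L\le1$,
$$f(x_t)\le f(y_t)-\tfrac\eta2\|c_t\|^2+\eta(G+\|c_t-\nabla_t\|)\|c_t\|\le f(y_t)-\tfrac\eta4\|c_t\|^2+\eta(G+\|c_t-\nabla_t\|)^2.$$
Multiplying by $A_t$ and using (8),
$$A_tf(x_t)+2a_t^2\|c_t\|^2\le A_tf(y_t)+16a_t^2(G+\|c_t-\nabla_t\|)^2.\tag{13}$$

Sum (12) and (13) over the steps that are not missed. By (c), replacing $\nabla_t$ with $c_t-\zeta_t$ costs $O(R\beta)$ per fault. By (a), extending the sums to the missed steps costs the same. We obtain
$$A_nf(x_n)+2\sum_{t=1}^na_t^2\|c_t\|^2\le\sum_{t=1}^n\langle c_t-\zeta_t,h_t\rangle+O\Big(a_n^2nG^2+a_n^2\sum_t\|\zeta_t\|^2+FR\beta\Big).$$
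The last term is $O(R^2)$, by (8) and statements 2 and 3.

The projected update of $z_t$ gives
$$\sum_{t=1}^n\langle c_t+\kappa_t\Delta_t,h_t\rangle\le\frac{R^2}2+\sum_ta_t^2\|c_t\|^2+\sum_ta_t^2\|\kappa_t\Delta_t\|^2.$$
By (2), the last sum is $\lesssim a_n^2s^2n^{2/p}r^{2q}\le a_n^2n\Gamma^2\le R^2$. Combining the last two displays with (11) yields
$$A_nf(x_n)+\sum_{t=1}^na_t^2\|c_t\|^2\lesssim\mathcal E.\tag{14}$$
Since $A_n\ge na_n/2$, we conclude that
$$f(x_n)\lesssim\frac{\Gamma R}{\sqrt n}+sR\Big(\frac{r+k}n\Big)^q.$$
This is the claimed bound, because $k\lesssim\ell_\delta$.

### C.4 The number of queries

We have $sn^{1/p}r^q\le\Gamma\sqrt n$ and $(1+k/r)^q\lesssim\sqrt K$, so $\mathcal E\lesssim R^2\sqrt K$.

Audited steps are never cancelled. Every alarm is therefore a retreat, a fault, step $n$, or a surviving step with $a_t\|c_t\|>\beta$. By (14), there are $O(\mathcal E/\beta^2)=O(K^{5/2})$ alarms of the last kind. There are at most $2F+1=O(K)$ others.

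An alarm costs $O(K)$ queries, and the rest of a round costs ten. The total is at most $20n+O(K^{7/2})=O(n)$. We take $C_0$ to be the constant in this bound. ∎

## Appendix D: Proof of Theorem 5.1

**(a)** Put $h=(\ln(1/\delta)/T)^{1/4}\le1$, and let $\bar f(x)$ be the average of $f$ over $[x-h,x+h]$. Then $\bar f$ is $\frac12$-strongly convex and $0\le\bar f-f\le h^2/4$.

The difference of the answers at $x+h$ and $x-h$, divided by $2h$, is an unbiased estimate of $\bar f'(x)$. For $|x|\le1$, its second moment is at most $(9/2)^2+1/(2h^2)\le25/h^2$. Apply Theorem 4.3 to $\bar f$ on $[-1,1]$, with $p=2$, $s=\sigma=5/h$ and $\lfloor T/2\rfloor$ estimates. The error for $f$ is
$$O\Big(h^2+\frac{\ln(1/\delta)}{h^2T}\Big)=O(h^2).$$

**(b)** We may assume $\Lambda>0$. Put $\varepsilon_j=\Lambda2^j/\sqrt T$ and $h_j=121\sqrt{\varepsilon_j}$. If $h_J>10$, then $\Lambda\ge2^J\varepsilon_J\ge2^J/147$ and we are done. So assume $h_J\le10$.

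Let $\phi(u)=u(1-u^2)^3$ for $|u|\le1$, and $\phi(u)=0$ otherwise. This function is $C^2$. On $[-1,1]$ we have $|\phi''(u)|=6|u(1-u^2)(3-7u^2)|\le10$. Define
$$f_0(x)=\frac{x^2}2,\qquad f_j(x)=\frac{x^2}2-\frac{h_j^2}{20}\,\phi(x/h_j).$$
Then $\frac12\le f_j''\le\frac32$ and $f_j'(0)=-h_j/20$. So the minimizer of $f_j$ lies in $[h_j/30,h_j/10]$, and $f_j\in\mathcal F$.

If the output satisfies $|\hat x|<h_j/60$, its error on $f_j$ is at least $h_j^2/14400>\varepsilon_j$. Otherwise its error on $f_0$ exceeds $\varepsilon_j$. The output therefore tests $f_0$ against $f_j$, with both error probabilities at most $e^{-4^j}$.

Let $\mathbb P_j$ be the law of the transcript under $f_j$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL}(\mathbb P_0\|\mathbb P_j))$. Hence $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\ge4^j-\ln4\ge4^j/2$.

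On the other hand, the chain rule and $|\phi(u)|\le|u|\mathbf 1\{|u|\le1\}$ give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=\frac12\,\mathbb E_{\mathbb P_0}\sum_{t\le T}(f_j-f_0)^2(x_t)\le\frac{h_j^4}{800}\,\mathbb E_{\mathbb P_0}\sum_{t\le T}\frac{x_t^2}{h_j^2}\mathbf 1\{|x_t|\le h_j\}.$$
Since $h_j^4=121^4\Lambda^24^j/T$, the last expectation is at least $400T/(121^4\Lambda^2)$ for each $j$.

Because $h_{j+1}^2=2h_j^2$, every $x$ satisfies $\sum_j(x/h_j)^2\mathbf 1\{|x|\le h_j\}\le2$. Summing over $j\le J$ gives $400JT/(121^4\Lambda^2)\le2T$. Therefore $\Lambda\ge\sqrt{200J}/121^2\ge\sqrt J/1100$. ∎
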